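# Posterior Covariance Drives Delayed Generalization in a Linear-Attention Model of In-Context Modular Arithmetic

Claude

*Autonomous unpublished manuscript*

## Abstract

Transformers trained on in-context modular arithmetic fit their training prompts long before they solve held-out tasks, and their epistemic uncertainty (EU) peaks and collapses around this transition. Whether uncertainty causes the transition or only records it has been left open. We answer this question for a wide linear-attention network trained by Gaussian variational inference. The tasks are one-shot and one-variable, on a cyclic group of order $N\to\infty$. Answers use a fixed circular code read at a fixed resolution, and the query embedding is trained slowly. In an explicit scaling regime with a vanishing fraction of tasks and prompts, we solve the training dynamics from an uninformative start. At positive temperatures below a sharp threshold, the network first memorizes while its held-out EU rises to the maximum possible value. Much later, EU collapses and held-out accuracy jumps to one. We determine the delay, including its Gumbel fluctuations. Interventions show that posterior covariance is the cause: cooling lengthens the delay without bound, and point estimates or diagonal posteriors trained on the same energy do not learn.

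## 1 Introduction

Grokking is generalization that appears long after the training data have been fit (Power et al., 2022). It also occurs in in-context learning (ICL), where a model must infer an unseen modular linear task from its prompt (He et al., 2024). Qchohi & Rossi (2026) measured EU during this transition and found that it rises, peaks and collapses.

Their theory is a Bayesian linear model. It has no tasks or learned representation, and its peak concerns a success indicator that requires the test label. They leave two questions open. Is uncertainty a cause of the transition, a constraint on it, or a record of it? And how does their spectral account connect to representation learning?

We address both questions in a nonlinear network. We keep their variational flow and the label-free EU of their experiments, and we use a one-variable version of their benchmark.

**Contributions.** All results hold for the model and scaling regime of Section 2. **(1) We prove grokking on held-out tasks, together with its uncertainty signature.** EU rises to its maximum during memorization and collapses before the held-out loss has fallen appreciably. **(2) We obtain the phase boundary and the delay.** Generalization requires the product of task diversity and prompt coverage to exceed an explicit threshold. One Fourier coefficient of the initialization determines the grokking time. **(3) We establish the causal role of uncertainty.** Posterior correlations drive the transition, and too high a temperature prevents it. The scalar EU only records it: a diagonal posterior can have the same EU and never generalize.

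**Related Work.** Grokking has been analyzed in linear models (Levi et al., 2024) and as a passage from a kernel regime to a rich regime (Lyu et al., 2024; Mohamadi et al., 2024). He et al. (2026) analyze the emergence of Fourier features in modular addition, and Kim (2026) solves its dynamics from a symmetric initialization. These works concern point estimates of a single task. Rubin et al. (2024) and Lavie et al. (2026) study phase transitions of equilibrium posteriors by methods of statistical physics. Ersoy & Wiesner (2026) propose noise-activated barrier crossing, with a delay exponential in the inverse temperature. Our delay is affine in it, closer to the noise-induced drift studied by Li et al. (2022). We know of no earlier proof of a full trajectory from memorization to held-out-task generalization in modular ICL.

Our learning problem is a structured rank-one tensor completion problem. Its early signal comes from pairs of prompts that share a demonstration, as in spectral unfolding (Montanari & Sun, 2018; Stephan & Zhu, 2024). Gradient methods for tensor completion commonly use a spectral initialization (Cai et al., 2019), which our flow does not need. Averaging is also known to help local methods in tensor PCA (Biroli et al., 2020; Das & Schramm, 2026). Our proofs use the light–heavy splitting of Friedman et al. (1989) and the Möbius description of phase oscillators (Marvel et al., 2009).

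## 2 Cyclic-Task Benchmark and Variational Attention

### 2.1 One-Shot Modular-Arithmetic ICL

**Tasks and prompts.** Let $G$ be a cyclic group of order $N$. A task $g\in G$ maps $a$ to $ga$. For $G=\mathbb F_p^\times$ these are the modular linear tasks in one variable. A prompt $(a,b,c)$ consists of a demonstration $c\mapsto b=gc$ and a query $a$. Its target is
$$y=\chi(ga)=\chi(a)\chi(b)\overline{\chi(c)},$$
where $\chi$ is a fixed injective character of $G$. Input tokens are opaque symbols.

**Splits.** A uniformly random set $\mathcal T$ of $T$ tasks is used for training. Each of its $TN^2$ prompts enters the training set $S$ independently with probability $\alpha$. A token then occurs on average $D=\alpha NT$ times in each position. The held-out split consists of all prompts whose task lies outside $\mathcal T$.

### 2.2 Network, Posterior Flow, and Evaluation

**Network.** We use $H$ linear-attention heads $h_j=(v_j,w_j)\in\mathbb C^{2N}$ with a shared query embedding $u_a=e^{i\theta_a}$. The output and the energy are
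$$f(a,b,c)=\bar u_a\,\frac{\gamma}{H}\sum_{j=1}^H v_{jb}\bar w_{jc},\qquad \mathcal U=\frac1{\sigma^2}\sum_{S}|y-f|^2+\sum_j|h_j|^2 .$$
The heads are Bayesian, with a standard complex Gaussian prior. The angles $\theta$ are point estimates.

**Training.** The heads follow the Bures–Wasserstein flow of Lambert et al. (2022) at temperature $\tau$, starting from the point mass at zero. The energy is invariant under permuting heads and under multiplying one head by a phase. The heads therefore remain independent, centered, circular Gaussians with a common covariance
$$\Sigma=\begin{pmatrix}\Sigma^v&C\\ C^*&\Sigma^w\end{pmatrix}.$$
With $\mathcal L=\mathbb E\,\mathcal U/H$ and $A=\nabla_\Sigma\mathcal L$, training is
$$\dot\Sigma=2\tau I-A\Sigma-\Sigma A,\qquad \dot\theta=-\eta\nabla_\theta\mathcal L,\qquad \Sigma(0)=0. \tag{1}$$
The initial angles are independent and uniform. At $\tau=1$ the flow maximizes the evidence lower bound.

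**Evaluation.** Fix a resolution $\ell\ge2$. The classes are the $\ell$-th roots of unity, and the correct class is the one nearest to $y$. A sampled network predicts $p(z\mid f)\propto e^{-|z-f|^2/\sigma^2}$. *Accuracy* is the posterior-predictive probability of the correct class, and *loss* is $\mathbb E|y-f|^2$. Epistemic uncertainty is the mutual information
$$\mathrm{EU}=\mathbb H[\mathbb E\,p(\cdot\mid f)]-\mathbb E\,\mathbb H[p(\cdot\mid f)]\in[0,\log\ell].$$
Each quantity is averaged over the prompts of a split. At time zero, $\mathrm{EU}=0$.

**Assumption 2.1** (Scaling regime). Fix $\delta\in(0,1/2)$ and $\beta,\kappa>0$. As $N\to\infty$,
$$T\le N^{1-\delta},\qquad N^{\delta/2}\sqrt T\le D=o(T),\qquad N^{1+\delta/10}T\le H\le N^{1+\delta/2}T,$$
$$\gamma=\kappa D/\beta,\qquad \sigma^2=\gamma^2/(\kappa H),\qquad 0<\eta\le N^{-4}.$$

For example, any $\delta\le1/3$ allows about $N^{2\delta}$ training tasks and $N^{1+3\delta/2}$ of the $N^3$ prompts.

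## 3 From an Uncertainty Signature to a Cause of Grokking

The outcome of training is decided by
$$L=\frac{\beta}{1+\kappa\tau}.$$
The condition $L>1$ reads $\alpha NT>\gamma(\tau+1/\kappa)$. It compares task diversity times coverage with the temperature.

### 3.1 When Held-Out Generalization Emerges

Let $m=N^{-1}\sum_a\chi(a)u_a$ be the relevant Fourier coefficient of the query embedding, and let $m^0$ be its initial value.

**Theorem 3.1** (Grokking and its uncertainty signature). *Under Assumption 2.1, fix $\tau>0$ with $L>1$. There is a deterministic rate*
$$\Lambda=(1+o(1))\frac{\eta\tau\beta^2}{(1+2\kappa\tau)T}$$
*with the following property. Put*
$$t_*=\frac1{2\Lambda}\log\frac1{(L^2-1)|m^0|^2}.$$
*For each fixed $\varepsilon>0$, both statements below hold with probability tending to one.*

*(i) At all times in the stated ranges, each quantity is within $\varepsilon$ of its entry.*

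| Time | Training accuracy | Held-out accuracy | Held-out loss | Held-out EU |
|---|---|---|---|---|
| $\log^2N\le t\le t_*-\varepsilon/\Lambda$ | $1$ | $1/\ell$ | $1$ | $\log\ell$ |
| $t\ge t_*+\varepsilon/\Lambda$ | $1$ | $1$ | $L^{-2}$ | $0$ |

*In the first range, the training loss is within $\varepsilon$ of $(1+\kappa\tau)^{-2}$.*

*(ii) There is a time $t_\varepsilon$ such that the held-out loss is at least $1-\varepsilon$ on $[\log^2N,t_\varepsilon]$ and the held-out EU is at most $\varepsilon$ on $[t_\varepsilon,\infty)$.*

*Moreover, $2\Lambda t_*-\log N+\log(L^2-1)$ converges in law to a standard Gumbel variable.*

*Remark 3.1.* To leading order,
$$t_*\simeq\frac{T\log N}{2\eta\beta^2}\Big(\frac1\tau+2\kappa\Big). \tag{2}$$
The factor $1/\eta$ is imposed by the learning rate. The factor $T\log N$ and the abruptness of the transition come from the dynamics. The EU peak takes the form of a plateau. The residual loss $L^{-2}$ is shrinkage by the prior.

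### 3.2 Intervening on the Posterior

Equation (2) already describes one intervention. Cooling leaves the training accuracy at one and lengthens the delay without bound.

We next remove the posterior correlations. In a *diagonal run*, each head has a trainable mean $\mu_j$ and a diagonal circular covariance. The variances may follow any continuous rule. The other parameters obey
$$\dot\mu_j=-\partial\,\mathbb E\,\mathcal U/\partial\bar\mu_j,\qquad \dot\theta=-\eta\nabla_\theta\mathcal L .$$
This includes mean-field variational inference, and zero variances give MAP training. We require only $\sum_j|\mu_j(0)|^2\le N^2H$, which allows initialization from the prior. We also allow the prior term of $\mathcal U$ to be weakened by any factor $\vartheta\in[N^{-\delta/4},1]$.

**Theorem 3.2** (Interventions). *Under Assumption 2.1, for each fixed $\varepsilon>0$ the following hold with probability tending to one.*

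*(i) If $\tau>0$ is fixed and $L<1$, the first row of the table holds for all $t\ge\log^2N$.*

*(ii) In every diagonal run, $|\mathbb Ef|=O(N^3e^{-\vartheta t})$ on every prompt. Hence the held-out loss is at least $1-\varepsilon$ for all $t\ge\vartheta^{-1}\log^2N$. If all variances are held at a fixed positive constant, the held-out EU at these times is at least $\log\ell-\varepsilon$.*

Thus the network groks for $0<\tau<(\beta-1)/\kappa$. It does not grok at zero temperature or above this interval.

## 4 How Posterior Covariance Produces the Transition

This section outlines the argument in four steps, at $\tau=1$. Appendices A–C contain the proofs.

**Covariance memorizes.** The posterior mean prediction is $\gamma\bar u_aC_{bc}$. Most demonstrations $(b,c)$ occur in only one training prompt, and a weak correlation between $v_b$ and $w_c$ stores its label. On held-out demonstrations, sampled networks give confident, random answers, so EU is maximal.

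**Stored correlations train the representation.** A few demonstrations occur with two different queries. Both prompts must use the same covariance entry, which couples the two query embeddings. The resulting force is approximately that of the Kuramoto model. Before the transition it gives
$$\frac{d}{dt}|m|^2\simeq2\Lambda|m|^2(1-|m|^2).$$
The Fourier coefficient thus grows from order $N^{-1/2}$ while the held-out loss stays flat.

**One covariance mode condenses.** When $|m|$ passes $1/L$, the top singular value of $C$ grows from order one to order $N/D$. Its singular vectors are approximately the character $\chi$, so it extends to demonstrations of unseen tasks. Throughout the transition,
$$\text{held-out loss}=1-(|m|^2-L^{-2})_++o(1). \tag{3}$$

**Uncertainty collapses first.** Any fixed excess of $|m|$ over $1/L$ makes the sampled networks agree. By (3), a small excess barely changes the loss. The condensed mode then aligns the query embedding quickly.

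The main technical issue is that the initial signal is much smaller than the worst-case sampling error in the force. We show that this error depends weakly on the initialization and is odd in it. Concentration of measure then makes its effect on $m$ negligible.

## 5 Conclusion and Limitations

In this model, posterior covariance first stores the training set, then trains a Fourier representation, and finally condenses into a rule for unseen tasks. Removing the correlations stops learning, even when predictive EU is unchanged.

**Limitations.** The network is one linear-attention layer, and its output code already reflects the group structure. Accuracy is proved at every fixed resolution, not for exact $N$-way classification. The query embedding is trained on a slower time scale. The causal conclusions concern this architecture and scaling: we do not exclude that a point estimate with a much weaker prior generalizes, and diagonal posteriors do grok in transformer experiments.

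## References

G. Biroli, C. Cammarota, F. Ricci-Tersenghi. How to iron out rough landscapes and get optimal performances. *J. Phys. A*, 2020.

C. Cai, G. Li, H. V. Poor, Y. Chen. Nonconvex low-rank tensor completion from noisy data. arXiv:1911.04436, 2019.

A. Das, T. Schramm. Averaged annealed Markov chains achieve the algorithmic threshold for tensor PCA, Part II. arXiv:2610.38206, 2026.

I. T. Ersoy, K. Wiesner. Noise-driven escape from metastable phases explains grokking in deep neural networks. arXiv:2606.17120, 2026.

J. Friedman, J. Kahn, E. Szemerédi. On the second eigenvalue of random regular graphs. *STOC*, 1989.

J. He, L. Wang, S. Chen, Z. Yang. On the mechanism and dynamics of modular addition. arXiv:2602.16849, 2026.

T. He, D. Doshi, A. Das, A. Gromov. Learning to grok. arXiv:2406.02550, 2024.

T. Kim. Grokking on interpolation fibers. arXiv:2612.44264, 2026.

M. Lambert, S. Chewi, F. Bach, S. Bonnabel, P. Rigollet. Variational inference via Wasserstein gradient flows. *NeurIPS*, 2022.

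I. Lavie, K. Fischer, A. Lekov, F. Van Maele, Z. Ringel, M. Helias. Phase transitions in attention. arXiv:2606.12058, 2026.

M. Ledoux. *The Concentration of Measure Phenomenon*. AMS, 2001.

N. Levi, A. Beck, Y. Bar-Sinai. Grokking in linear estimators. *ICLR*, 2024.

Z. Li, T. Wang, S. Arora. What happens after SGD reaches zero loss? *ICLR*, 2022.

K. Lyu, J. Jin, Z. Li, S. Du, J. Lee, W. Hu. Dichotomy of early and late phase implicit biases can provably induce grokking. *ICLR*, 2024.

S. Marvel, R. Mirollo, S. Strogatz. Identical phase oscillators with global sinusoidal coupling evolve by Möbius group action. *Chaos*, 2009.

M. A. Mohamadi, Z. Li, L. Wu, D. Sutherland. Why do you grok? *ICML*, 2024.

A. Montanari, N. Sun. Spectral algorithms for tensor completion. *Comm. Pure Appl. Math.*, 2018.

A. Power, Y. Burda, H. Edwards, I. Babuschkin, V. Misra. Grokking. arXiv:2201.02177, 2022.

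A. Qchohi, S. Rossi. A Bayesian perspective on the role of epistemic uncertainty for delayed generalization in in-context learning. Revised version of arXiv:2604.12434, 2026.

N. Rubin, I. Seroussi, Z. Ringel. Grokking as a first order phase transition in two layer networks. *ICLR*, 2024.

L. Stephan, Y. Zhu. A non-backtracking method for long matrix and tensor completion. *COLT*, 2024.

J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.

## A Reduction and Random Design

**Notation.** Implicit constants may depend on $\delta,\beta,\kappa,\tau,\ell$ and on a fixed $\varepsilon$. For vectors, $|z|$ is the Euclidean norm and $\|z\|_p=(N^{-1}\sum|z_a|^p)^{1/p}$. For matrices, $\|\cdot\|$ is the operator norm, $\langle X,Y\rangle=\operatorname{tr}X^*Y$, and $\circ$ is the entrywise product. Put
$$J=\frac{\mathbf 1\mathbf 1^\top}N,\qquad \widehat M=\begin{pmatrix}0&M\\M^*&0\end{pmatrix},\qquad \mathbb D=\{u\in\mathbb C^N:\|u\|_\infty\le1\}.$$

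Besides the scalar Hoeffding and Bernstein inequalities, we use two concentration results.

- A sum of independent centered $N\times N$ matrices, each of norm at most $b$, with matrix variance $v$, has norm $O(\sqrt{v\log N}+b\log N)$ with probability $1-N^{-10}$ (Tropp, 2012).
- A function of $N$ independent uniform points on the unit circle that is 1-Lipschitz for the Euclidean norm deviates from its mean by more than $x$ with probability at most $2e^{-cx^2}$, for an absolute $c>0$ (Ledoux, 2001).

**Reductions.** Dividing $\Sigma$ by $\tau$ replaces $(\kappa,\gamma,\eta,\tau)$ by $(\kappa\tau,\gamma\tau,\eta\tau,1)$. It preserves $\beta$, the law of $f$, and the relation $\sigma^2\asymp\gamma^2/H$. We therefore take $\tau=1$.

Next replace $u_a,v_b,w_c$ by $\chi(a)u_a$, $\bar\chi(b)v_b$, $\bar\chi(c)w_c$. This turns $f$ into $f/y$ and every target into $1$. The initial embedding $u^0$ remains uniform and independent of $S$. Now $m(u)=N^{-1}\sum u_a=|m|e^{i\psi}$.

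Since $\operatorname{Var}(v_b\bar w_c)=\Sigma^v_{bb}\Sigma^w_{cc}$, the flow (1) decreases $F_0+V$, where
$$F_0(u,\Sigma)=\kappa\sum_S\Big|\frac{u_a}\gamma-C_{bc}\Big|^2+\operatorname{tr}\Sigma-\log\det\Sigma,\qquad V=\frac\kappa H\sum_S\Sigma^v_{bb}\Sigma^w_{cc}.$$

**Design matrices.** Call $(b,c)$ a *cell*. Let $k_{bc}$ count its training prompts, and let $Q_{bc}=\mathbb 1\{k_{bc}>0\}$. Define
$$U(u)_{bc}=\sum_{a:(a,b,c)\in S}u_a,\qquad \omega_{bc}=\frac{\kappa}{\gamma(1+\kappa k_{bc})},\qquad M_0(u)=\omega\circ U(u),\qquad W=\gamma M_0(\mathbf 1).$$
Let $\Gamma$ have zero diagonal. For $a\ne a'$, let $\Gamma_{aa'}$ be the sum of $\kappa\omega_{bc}/\gamma$ over the cells containing both queries. For $k\sim\mathrm{Bin}(N,\alpha)$, put
$$d=T\,\mathbb E\frac{\kappa k}{1+\kappa k},\qquad \lambda=N\,\mathbb E\Gamma_{aa'}.$$
Because $\alpha N=D/T\to0$,
$$\frac d\gamma\to\frac{\beta}{1+\kappa},\qquad \lambda=(1+o(1))\frac{\beta^2}{(1+2\kappa)T}.$$
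We set $\Lambda=\eta\lambda$. Below, $L$ denotes $d/\gamma$, which changes $\Lambda t_*$ by $o(1)$. Finally, put
$$\rho=\frac{\log^2N}{\sqrt D},\qquad \xi=N^{-\delta/10},\qquad \zeta=\xi^{1/4}\log N.$$
Assumption 2.1 gives $D\ge N^\delta$ and
$$\gamma\asymp d\asymp D,\qquad \rho^{1/4}\le\xi,\qquad N^{-1}+\rho^4\lesssim\xi\lambda,\qquad \lambda D\to0. \tag{4}$$

**Lemma A.1** (Design estimates). *With probability tending to one:*

*(a) Each token occurs at most $2D$ times in each position, including the answer. Also $|S|\sim ND$, and all but $o(ND)$ prompts are alone in their cells.*

*(b) For all $u\in\mathbb D$, $\|M_0(u)-Lm(u)J\|\le\rho$ and $\|U(u)\|/\gamma\lesssim|m(u)|+\rho\log N$.*

*(c) $\|\Gamma-\lambda J\|\le\lambda N^{-\delta/2}\log N$, and the row sums of $\Gamma$ are at most $2\lambda$.*

*(d) For every $a$, $\sum_{(b,c):(a,b,c)\in S}(QQ^\top Q)_{bc}\lesssim D^4/N+D^2\log^2N$.*

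*Proof.* (a) The counts follow from Bernstein's inequality. A training prompt shares its cell with probability at most $\alpha N\to0$, so Markov's inequality gives the last claim.

(b) Let $Q_{\mathcal T}$ be the indicator matrix of $bc^{-1}\in\mathcal T$. Characters diagonalize it. Hoeffding's inequality for sampling without replacement gives $\|Q_{\mathcal T}-TJ\|\lesssim\sqrt{T\log N}$. Condition on such a $\mathcal T$, so that the cells are independent.

By matrix Bernstein, both $Q$ and $\mathbb EQ$ are within $O(\sqrt{D\log N})$ of $D'J$ for some $D'\le D$. Their sums over any rectangle $I\times I'$ of area $q$ are therefore at most
$$Dq/N+O(\sqrt{Dq\log N}). \tag{5}$$

By linearity and convexity it suffices, up to a factor two, to treat $u\in\{\pm1\}^N$. Let $X=\gamma(M_0(u)-\mathbb EM_0(u))$. Its entries satisfy $|X_{bc}|\le Q_{bc}+\mathbb EQ_{bc}$ and have variance at most $\mathbb EQ_{bc}$. We claim that for all $u,I,I'$,
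$$|\mathbf 1_I^\top X\mathbf 1_{I'}|\lesssim\sqrt{Dq\log N}.$$
If $Dq\le N^2$, this follows from (5). Otherwise (5) bounds the variance by $O(\sqrt{\log N}\,Dq/N)$. Bernstein's inequality then gives the claim with failure probability $e^{-3N}$, and there are at most $8^N$ choices.

A nonnegative unit vector is a combination of the normalized indicators of its level sets, with coefficients summing to $O(\sqrt{\log N})$. Hence $\|X\|\lesssim\sqrt D\log^{3/2}N$. By symmetry among queries, $\mathbb EM_0(u)=Lm(u)Q_{\mathcal T}/T$. This proves the first bound.

For the second bound, repeat the argument with $\omega_{bc}$ replaced by $\mathbb 1\{k_{bc}\le\log N\}/(\gamma\log N)$. With probability tending to one, no cell has more than $\log N$ prompts.

(c) Each cell contributes to $\Gamma$ an independent symmetric nonnegative matrix with row sums at most $\kappa/\gamma^2$. The sum of their expected squares has row sums at most $\kappa\lambda/\gamma^2$. Also $\mathbb E\Gamma=\lambda J-\lambda I/N$ and $\lambda\gamma^2\gtrsim N^\delta$. Matrix and scalar Bernstein give the two claims.

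(d) The sum counts closed walks of length four in the bipartite graph $Q$ whose first edge carries the query $a$. There are at most $2D$ edges carrying $a$, and $O(\log N)$ at each vertex. So the walks in which another step also uses such an edge number $O(D^2\log N)$.

For the other walks, condition on the occupancy matrix $Q'$ of the prompts whose query is not $a$. Their number is bounded by a sum of independent terms of size at most $4D^2$, with mean $\alpha\langle Q_{\mathcal T},Q'Q'^\top Q'\rangle$. The spectral bound for $Q$ also holds for $Q'$. By von Neumann's trace inequality, this mean is
$$\lesssim\alpha\big(TD^3+N\sqrt{T\log N}\,(D\log N)^{3/2}\big)\le D^4/N+D^2\log^2N.$$
Bernstein's inequality and a union bound over $a$ finish the proof. □

From now on we fix a training set satisfying Lemma A.1.

## B The Optimal Posterior at a Fixed Embedding

For $u\in\mathbb D$, the function $F_0(u,\cdot)$ is coercive on positive definite matrices and has a positive definite Hessian. It has a unique minimizer $\Sigma_\star(u)$, which is smooth in $u$. Let $\Phi(u)$ be the minimum value. Stationarity reads
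$$\Sigma_\star^{-1}=I-\widehat M,\qquad M=\kappa\big(U(u)/\gamma-k\circ C_\star\big).$$
Write the singular value decomposition as $M=\sum_j\sigma_jx_jx_j'^*$, with $1>\sigma_1\ge\sigma_2\ge\cdots$. Block inversion gives
$$\Sigma^v_\star=(I-MM^*)^{-1},\qquad C_\star=M+R,\qquad R=\sum_jr_jx_jx_j'^*,\qquad r_j=\frac{\sigma_j^3}{1-\sigma_j^2}.$$
Stationarity becomes
$$M+W\circ R=M_0(u). \tag{6}$$
We write $r=r_1$ and $R'=R-rx_1x_1'^*$.

**Lemma B.1** (Spectral form). *Uniformly over $u\in\mathbb D$:*

*(a) The diagonal entries of $\Sigma_\star$ are $1+O(1/D)$. Also $\|\Sigma_\star\|\lesssim N/D$, $|R_{bc}|\lesssim1/D$ and $|M_{bc}|\lesssim Q_{bc}/D$.*

*(b) $\sigma_1+dr/N=L|m|+O(\rho)$ and $\|R'\|_F\lesssim\rho^3\sqrt N$. Moreover $\|M-\tilde mJ\|\lesssim\rho$ for some $|\tilde m|\le L$.*

*(c) $\gamma r/N=(|m|-1/L)_++o(1)$.*

*(d) If $|m|\ge\rho^{1/4}$, then $N(x_1x_1'^*)_{bc}-e^{i\psi}$ has mean square $O(\sqrt\rho)$, both over $S$ and over all cells.*

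*Proof.* (a) From $\Sigma^v_\star-I=C_\star M^*$,
$$(\Sigma^v_\star)_{bb}-1=\kappa\sum_{(a,c):(a,b,c)\in S}\Big(\frac{\operatorname{Re}(\bar u_aC_{\star bc})}\gamma-|C_{\star bc}|^2\Big)\le\frac{\kappa D}{2\gamma^2}. \tag{7}$$
The same holds for $\Sigma^w_\star$. Therefore
$$\|\Sigma_\star\|=(1-\sigma_1)^{-1}\le2+2\operatorname{tr}(\Sigma^v_\star-I)\lesssim N/D.$$
Since $r_j\le\sigma_j^2/(1-\sigma_j^2)$, equation (7) also gives $\sum_jr_j|x_{jb}|^2\lesssim1/D$, and likewise for $x'$. So $R_{bc}$ is an inner product of two vectors of squared norm $O(1/D)$, indexed by $b$ and $c$. This gives $|R_{bc}|\lesssim1/D$ and the Schur multiplier bound
$$\|X\circ R\|\lesssim\|X\|/D\quad\text{for all }X. \tag{8}$$
The bound on $M_{bc}$ follows from (6).

(b) Rewrite (6) as
$$M+\frac dNR=LmJ+E,\qquad E=M_0(u)-LmJ-(W-dJ)\circ R. \tag{9}$$
Lemma A.1(b), applied to $u$ and to $\mathbf 1$, and (8) give $\|E\|\lesssim\rho$. The left side of (9) has the singular vectors of $M$ and singular values $s_j=\sigma_j+dr_j/N$. Weyl's inequality gives $s_1=L|m|+O(\rho)$ and $s_2\lesssim\rho$, which bounds $R'$. It also follows that
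$$\|s_1x_1x_1'^*-LmJ\|\lesssim\rho. \tag{10}$$
Multiplying by $\sigma_1/s_1\le1$ gives the last claim.

(c) We have $dr/N=s_1-\sigma_1\ge(s_1-1)_+$. If $dr/N\ge\sqrt{d/N}$, then $r\to\infty$ and $\sigma_1=1-o(1)$. Otherwise $dr/N=o(1)$. In both cases $dr/N=(s_1-1)_++o(1)$.

(d) The absolute row and column sums of $E$ are bounded. By Riesz–Thorin interpolation, $E$ and $E^*$ have norm $O(\sqrt\rho)$ on $\ell^4$. Let $X=\sqrt Nx_1$ and $X'=\sqrt Nx_1'$. By (9),
$$s_1X=LmJX'+EX',\qquad s_1X'=L\bar mJX+E^*X.$$
Since $s_1\ge L|m|/2\gtrsim\rho^{1/4}$, these give $\|X\|_4+\|X'\|_4\lesssim1$. They then show that $X$ and $X'$ are within $O(\rho^{1/4})$ of constants $X_0$ and $X_0'$ in $\|\cdot\|_4$. By (10), $X_0\bar X_0'=e^{i\psi}+O(\rho^{1/4})$. Cauchy–Schwarz and Lemma A.1(a) give both mean-square bounds. □

Define $P(u)_a=\sum_{(b,c):(a,b,c)\in S}\omega_{bc}R_{bc}$. Thus $P$ is the adjoint of $M_0$ applied to $R$.

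**Lemma B.2** (Force on the embedding).

*(a) For $u_a=e^{i\theta_a}$, we have $\partial\Phi/\partial\theta_a=-2\operatorname{Im}\big(\bar u_a(\Gamma u+P(u))_a\big)$.*

*(b) On the convex set $\{u\in\mathbb D:|m|\le1/(4L)\}$, we have $\|P\|_\infty\lesssim\xi\lambda$, and $P$ has Euclidean Lipschitz constant $O(\xi\lambda)$.*

*(c) Let $K=2\lambda|m|+2Lr/N$. For all $u\in\mathbb D$,*
$$\|\Gamma u+P(u)-\tfrac12Ke^{i\psi}\mathbf 1\|_2\lesssim\xi(\lambda+r/N).$$

*Proof.* (a) By the envelope theorem, the derivative of $-\Phi$ along a tangent vector $z$ is $(2\kappa/\gamma)\operatorname{Re}\langle U(z),C_\star\rangle$. By (6), $C_\star=M_0(u)+R/(1+\kappa k)$ entrywise. The first term contributes the derivative of $(\kappa/\gamma)\sum\omega_{bc}|U(u)_{bc}|^2$, which on the torus is $u^*\Gamma u$ plus a constant. The second contributes $2\operatorname{Re}\langle M_0(z),R\rangle$.

(b) Here $\|M\|\le1/3$. Write
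$$R=MM^*M+MM^*C_\star M^*M.$$
By Lemmas B.1(a) and A.1(d), the first term contributes $O(1/N+\log^2N/D^2)$ to each $P_a$.

Each row and column of $M$ has bounded absolute sum and Euclidean norm $O(D^{-1/2})$. Since $M=\tilde mJ+O(\rho)$, the columns of $MM^*$ and $M^*M$ have norm $O(N^{-1/2}+\rho^2)$. The second term thus has entries $O(1/N+\rho^4)$. Now (4) bounds $\|P\|_\infty$.

For the Lipschitz bound, note that $2R$ is the gradient of the convex function $\sum_{j\ge2}\operatorname{tr}(M^*M)^j/j$ of $M$. Hence $[X,Y]=\operatorname{Re}\langle X,dR_M(Y)\rangle$ is a symmetric positive semidefinite form. Differentiating the series in an eigenbasis of $\widehat M$ gives $[Z,Z]\lesssim\|\widehat M\widehat Z\|_F^2$.

Take $Z=M_0(z)$. Cauchy–Schwarz gives
$$\|Z\|_F^2\lesssim|z|^2/D. \tag{11}$$
The maps $z\mapsto Z\mathbf 1$ and $z\mapsto Z^\top\mathbf 1$ have nonnegative entries and bounded row and column sums. So $\|ZJ\|_F^2+\|JZ\|_F^2\lesssim|z|^2/N$. With $M=\tilde mJ+O(\rho)$, we obtain
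$$[Z,Z]\lesssim(1/N+\rho^4)|z|^2\lesssim\xi\lambda|z|^2.$$

Differentiating (6) along $z$ gives $\dot M+W\circ\dot R=Z$. Since $W$ has nonnegative entries, $[Z,\dot M]\ge[\dot M,\dot M]$. Cauchy–Schwarz then gives $[\dot M,\dot M]\le[Z,Z]$. For every $z'$,
$$\operatorname{Re}\langle z',\dot P\rangle=[M_0(z'),\dot M]\lesssim\xi\lambda|z'||z|.$$

(c) Lemma A.1(c) handles $\Gamma u$. If $|m|<\rho^{1/4}$, use part (b) and $r\lesssim1$. Otherwise, (11) shows that $R'$ contributes $O(\rho^4)$ to $P$ in $\|\cdot\|_2$. By Lemma B.1(d) and Cauchy–Schwarz, the top mode contributes $(r/N)e^{i\psi}\bar\omega$, up to $O(\rho^{1/4}r/N)$. Here $\bar\omega_a$ is the sum of $\omega_{bc}$ over the prompts with query $a$.

Pairing Lemma A.1(b) with $J$, for all sign vectors, gives $\|\bar\omega-L\mathbf 1\|_1\le\rho$. Since $\bar\omega$ is bounded, $\|\bar\omega-L\mathbf 1\|_2\lesssim\sqrt\rho$. □

## C The Training Trajectory

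Let $\Omega$ be the set of initial embeddings $u^0$ with two properties: $\|(\Gamma-\lambda J)u^0\|_\infty\le\xi\lambda$, and the empirical law of the coordinates is within Wasserstein-1 distance $\xi$ of uniform. Then $\Omega=-\Omega$. Lemma A.1(c) and Hoeffding's inequality give $\mathbb P(\Omega)\to1$. We assume $u^0\in\Omega$ and put $t_0=\log^2N$.

### C.1 Posterior tracking and predictions

**Lemma C.1** (Tracking). *The flow exists for all time. For $t\ge t_0$, the gap $\mathcal E=F_0(u,\Sigma)-\Phi(u)$ satisfies $\mathcal E\lesssim\xi^2D/T^2$. Moreover,*
$$\sum_S|C_{bc}-C_{\star bc}|^2+\|\Sigma_\star^{-1/2}\Sigma\Sigma_\star^{-1/2}-I\|_F^2\lesssim\mathcal E,\qquad |\nabla_\theta F_0-\nabla_\theta\Phi|\lesssim\xi\lambda.$$

*Proof.* In (1), $A=I+\Delta-\widehat M_t$, where $M_t=\kappa(U(u)/\gamma-k\circ C)$ and $\Delta=\nabla V$ is diagonal. Variation of constants shows that $\Sigma\succeq0$, so $\Delta\succeq0$. The computation in (7) gives
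$$\dot\Sigma_{ii}\le2-2\Sigma_{ii}+O(1/D).$$
All entries of $\Sigma$ are therefore bounded, and the flow is global. It follows that $\|\Delta\|\lesssim D/H$, $\|A\|\lesssim D$ and $\|\dot\theta\|_\infty\lesssim\eta$. Variation of constants also gives $\|\Sigma(1)^{-1}\|\lesssim D$, so $\mathcal E(1)$ is polynomially bounded in $N$.

Let $B=\nabla_\Sigma F_0$ and $Y=\Sigma-\Sigma_\star$. Convexity gives $\operatorname{tr}BY\ge\mathcal E$. It also gives
$$\operatorname{tr}BY\ge\operatorname{tr}(\Sigma_\star^{-1}-\Sigma^{-1})Y\ge\operatorname{tr}(Y\Sigma^{-1}Y)/\|\Sigma_\star\|.$$
Combine these with $(\operatorname{tr}BY)^2\le\operatorname{tr}(B\Sigma B)\operatorname{tr}(Y\Sigma^{-1}Y)$ to get
$$\mathcal E\le\|\Sigma_\star\|\operatorname{tr}(B\Sigma B).$$
Since $\dot\Sigma=-(B+\Delta)\Sigma-\Sigma(B+\Delta)$,
$$\dot{\mathcal E}\le-\operatorname{tr}(B\Sigma B)+\operatorname{tr}(\Delta\Sigma\Delta)+O(\eta N)\le-\frac{\mathcal E}{\|\Sigma_\star\|}+O\Big(\frac{\xi^2D^2}{NT^2}\Big).$$
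Before $t_0$, each coordinate of $u$ moves by at most $N^{-3}$, so $\|\Sigma_\star\|\le2$. This gives the bound on $\mathcal E$ at $t_0$. The estimate $\|\Sigma_\star\|\lesssim N/D$ preserves it afterwards.

Finally, if $\nu_j$ are the eigenvalues of $\Sigma_\star^{-1}\Sigma$, then
$$\mathcal E=\kappa\sum_S|C_{bc}-C_{\star bc}|^2+\sum_j(\nu_j-1-\log\nu_j).$$
As $\mathcal E=o(1)$, this gives the first displayed estimate. By Cauchy–Schwarz, the squared gradient error is $O(\mathcal E/D)=O(\xi^2\lambda^2)$. □

**Lemma C.2** (Predictions). *Uniformly over $t\ge t_0$, equation (3) holds. For fixed $\varepsilon>0$:*

*(a) If $|m|\le1/L-\varepsilon$, the first row of the table and the stated training loss hold up to $o(1)$.*

*(b) If $|m|\ge1/L+\varepsilon$, the held-out EU is $o(1)$.*

*(c) If $L>1$, both accuracies tend to one as $N\to\infty$ and $|m|\to1$.*

*Proof.* Let $f$ denote the original output, so $\mathbb Ef=y\gamma\bar u_aC_{bc}$. By Lemmas B.1(a) and C.1, its variance is $(1+o(1))s^2$, where $s^2=\gamma^2/H\to0$.

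On held-out cells, $C_\star=R$. On a cell with a single prompt, $\gamma C_{\star bc}=(\kappa u_a+\gamma R_{bc})/(1+\kappa)$. The other training prompts form a vanishing fraction, and $\gamma C_\star$ has bounded entries. Put $\varrho=(|m|-1/L)_+$. Lemmas B.1 and C.1 give, with errors measured in mean square,
$$\frac{\mathbb Ef}y=\begin{cases}\varrho\,\bar u_ae^{i\psi}+o(1)&\text{on held-out prompts,}\\[3pt] \dfrac{\kappa+\varrho\,\bar u_ae^{i\psi}}{1+\kappa}+o(1)&\text{on training prompts.}\end{cases} \tag{12}$$
Indeed, $R'$ contributes mean square $O(D\rho^6)$ and $C-C_\star$ contributes $O(\mathcal E)$. When $|m|<\rho^{1/4}$, the top mode contributes $O(D/N)$. Averaging $|1-\varrho\bar u_ae^{i\psi}|^2$ over $a$ gives (3).

(a) Here $r$ and $\|\Sigma_\star\|$ are bounded. The held-out mean square of $\mathbb Ef/s$ is therefore
$$\lesssim H(1+\rho^6N)/N^2\le N^{\delta/2}(T/N+T\rho^6)\to0.$$
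The output is a sum of $H$ independent Gaussian products $v_{jb}\bar w_{jc}$, up to a scalar. These have variance $1+o(1)$, pseudo-variance $C_{bc}^2=o(1)$ and bounded third moments. By the central limit theorem, $f/s$ is asymptotically a standard circular Gaussian on all but a vanishing fraction of held-out prompts.

Logit differences have scale $s/\sigma^2\asymp1/s\to\infty$. So each sampled network is confident, and its class is asymptotically uniform. This gives EU $\log\ell$ and accuracy $1/\ell$.

On training prompts, (12) gives $f=\kappa y/(1+\kappa)+o(1)$. By Lemma A.1(a), the fraction of targets within angle $x$ of a class boundary is $O(x+1/N)$. The training claims follow.

(b) By (12), $f$ concentrates at $\varrho y\bar u_ae^{i\psi}$, whose modulus is at least $\varepsilon$. For fixed $a$, the target $y$ is equidistributed over all cells, and almost all cells are held out. So a fraction $O(x)+o(1)$ of these points lie within angle $x$ of a boundary. On the others, the predictive entropy tends to zero. Let $x\to0$.

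(c) We have $\|\bar ue^{i\psi}-\mathbf 1\|_2^2=2(1-|m|)$. Apply (12) and the same boundary estimates. □

### C.2 Growth of the Fourier coefficient

In this subsection and in the proof of Theorem 3.1, time is measured from $t_0$ in units of $1/\eta$. Thus $\|u(0)-u^0\|_\infty\le N^{-3}$. Lemmas B.2(a) and C.1 give
$$\dot u=\varphi-u^2\circ\bar\varphi+\mathrm{err},\qquad \varphi=\lambda m\mathbf 1+\Xi(u),\qquad |\mathrm{err}|\lesssim\xi\lambda, \tag{13}$$
where $\Xi(u)=(\Gamma-\lambda J)u+P(u)$. Put $m_2=N^{-1}\sum u_a^2$. Let $t_1$ be the first time that $|m|=\sqrt\xi$, capped at $\lambda^{-1}\log N$.

**Lemma C.3** (Escape). *For $t\le t_1$, we have $\|u-u^0\|_\infty\lesssim\zeta$. With probability tending to one, $|m(t_1)|=\sqrt\xi$ and*
$$\lambda t_1=\log(\sqrt\xi/|m^0|)+o(1).$$

*Proof.* **Step 1: no coordinate moves far.** Let $p=40/\delta$. By Lemma A.1(c) and interpolation, $\Gamma-\lambda J$ has norm $O(\lambda\xi^{2/p})$ on $\ell^p$. For $t\le t_1$, the definition of $\Omega$, Lemma B.2(b) and (13) give
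$$\|\dot u\|_p\lesssim\lambda\sqrt\xi+\lambda\xi^{2/p}\|u-u^0\|_p.$$
Grönwall's inequality yields $\|u-u^0\|_p\lesssim\sqrt\xi\log N$. Multiplying by $N^{1/p}=\xi^{-1/4}$ gives $\|u-u^0\|_\infty\lesssim\zeta$. Consequently $\|\Xi(u)\|_\infty\lesssim\zeta\lambda$ and $|m_2|\lesssim\zeta$.

**Step 2: comparison of two runs.** Take initializations $u^0,u'^0\in\Omega$, and consider times before both stopping times. Let $e=\|u-u'\|_2$ and $\epsilon_t=\zeta e+\xi/\sqrt N$. The map $\Xi$ is $O(\xi\lambda)$-Lipschitz in this region. Subtracting the equations (13) and using Step 1 gives
$$\Big|\frac d{dt}(m-m')-\lambda(m-m')\Big|\lesssim\lambda\epsilon_t,\qquad \dot e\le2\lambda|m-m'|+O(\lambda\epsilon_t). \tag{14}$$
Let $\mathcal V=|m-m'|+\epsilon_t/\sqrt\zeta$. Then $\dot{\mathcal V}\le\lambda(1+O(\sqrt\zeta))\mathcal V$. Since $\sqrt\zeta\log N\to0$, we get $\mathcal V(t)\le2e^{\lambda t}\mathcal V(0)$.

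Insert $\epsilon_t\le\sqrt\zeta\,\mathcal V$ into the first inequality of (14) and integrate. The function
$$g_t(u^0)=N^{1/2+\delta/100}\big(e^{-\lambda t}m(t)-m^0\big)$$
then satisfies, for large $N$,
$$|g_t(u^0)-g_t(u'^0)|\le|u^0-u'^0|+1 \tag{15}$$
on the set $\Omega_t=\{u^0\in\Omega:t_1\ge t\}$.

**Step 3: concentration.** The flow commutes with $(u,C)\mapsto(-u,-C)$. So $\Omega_t$ is symmetric and $g_t$ is odd. The function
$$z\mapsto\inf_{u^0\in\Omega_t}\big(\operatorname{Re}g_t(u^0)+|z-u^0|\big)$$
is 1-Lipschitz on the torus. By (15), it is within $1$ of $\operatorname{Re}g_t$ on $\Omega_t$. Its odd part has both properties and has mean zero. The same holds for $\operatorname{Im}g_t$. Concentration on the torus gives
$$\mathbb P\big(u^0\in\Omega_t,\ |g_t|>\log N\big)\lesssim e^{-c\log^2N}.$$

Take a union bound over a time grid of mesh $N^{-2}$. The grid has polynomially many points, and $|\dot m|\lesssim1$. Thus, with probability tending to one,
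$$\sup_{t\le t_1}|e^{-\lambda t}m(t)-m^0|\le2N^{-1/2-\delta/100}\log N.$$
Since $\sqrt Nm^0$ converges to a standard circular Gaussian, $m(t)=(1+o(1))e^{\lambda t}m^0$ up to $t_1$, with probability tending to one. The cap is then not reached, and the formula for $t_1$ follows. □

**Lemma C.4** (Synchronization). *Fix $\varepsilon>0$ and suppose $|m(t_1)|=\sqrt\xi$. From $t_1$ until $|m|$ first reaches $1-\varepsilon$,*
$$\frac{d|m|}{dt}=(1+O(\zeta))\Big(\lambda|m|+\frac{Lr}N\Big)(1-|m|^2). \tag{16}$$

*Proof.* Use the clock $s=\int_{t_1}^tK\,dt$. While $|m|\ge\sqrt\xi/2$, Lemma B.2(c) and (13) give
$$\frac{du}{ds}=\tfrac12\big(e^{i\psi}\mathbf 1-e^{-i\psi}u^2\big)+O(\sqrt\xi)\quad\text{in }\|\cdot\|_2. \tag{17}$$
Let $\phi_s$ be the flow of $dz/ds=\frac12(e^{i\psi}-e^{-i\psi}z^2)$, driven by the same path $\psi$. It is a Möbius automorphism of the closed unit disc, with Lipschitz constant at most $e^s$. On any bounded range of $s$, Grönwall's inequality and Lemma C.3 give $\|u-\phi_s(u^0)\|_2\lesssim\zeta$.

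The empirical law of $u^0$ is within $\xi$ of uniform. The mean value property therefore gives $m=\phi_s(0)+O(\zeta)$ and $m_2=\phi_s(0)^2+O(\zeta)$. Averaging (17), we obtain
$$\frac{d|m|}{ds}=\tfrac12(1-|m|^2)+O(\zeta).$$
So $|m|$ increases and reaches $1-\varepsilon$ at a bounded value of $s$. This justifies both restrictions made above. Multiplying by $K$ gives (16). □

**Lemma C.5** (Persistence). *After $t_0$, the quantity $(|m|-1/L)_+^2$ decreases by at most $o(1)$ between any two times.*

*Proof.* By Lemmas B.1(c) and B.2, and since $\lambda=o(1/D)$,
$$\frac{\partial\Phi}{\partial\theta_a}=\frac{2L}\gamma(|m|-1/L)_+\sin(\theta_a-\psi)+o(1/D)$$
in $\|\cdot\|_2$, uniformly on the torus. Also $\partial|m|/\partial\theta_a=-\sin(\theta_a-\psi)/N$ when $m\neq0$. Integrate along the segment from $0$ to $\theta\in[-\pi,\pi]^N$ to get
$$\Phi=\text{const}-\frac{NL}\gamma\big[(|m|-1/L)_+^2+o(1)\big].$$
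The flow decreases $\Phi+\mathcal E+V$. Both $\mathcal E$ and $V\lesssim ND/H$ are $o(1)$, while $N/\gamma\to\infty$. □

### C.3 Proofs of the main theorems

*Proof of Theorem 3.1.* Fix a small $\varepsilon'>0$. While $\sqrt\xi\le|m|\le1/L-\varepsilon'$, the number $r$ is bounded. Hence $r/N\lesssim\sqrt\xi\,\lambda|m|$ by (4). Integrate (16), using Lemma C.3 and $\zeta\log N\to0$:
$$\log\frac{|m|^2}{1-|m|^2}=\log|m^0|^2+2\lambda t+o(1).$$
The left side equals $-\log(L^2-1)$ at $|m|=1/L$. Therefore $|m|$ first reaches $1/L-\varepsilon'$ within $(c_L\varepsilon'+o(1))/\lambda$ of $\eta t_*$, where $c_L$ depends only on $L$.

By (16), it reaches $1/L+\varepsilon'$ within a further time of the same order. From then on, $r/N\gtrsim1/D$ by Lemma B.1(c). So it reaches $1-\varepsilon'$ in a further time $O(D)=o(1/\lambda)$. By Lemma C.5, it stays above $1-2\varepsilon'$ forever. Choosing $\varepsilon'$ small and applying Lemma C.2 proves (i).

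For (ii), we may take $\varepsilon$ small. Let $t_\varepsilon$ be the first time that $|m|=1/L+\varepsilon/4$. Until then, (3) gives a loss of at least $1-\varepsilon$. Afterwards, $|m|\ge1/L+\varepsilon/8$ by Lemma C.5, and Lemma C.2(b) applies.

Finally, $N|m^0|^2$ converges to a standard exponential variable, whose negative logarithm is standard Gumbel. □

*Proof of Theorem 3.2.* (i) If $L<1$, then $|m|\le1$ stays a fixed distance below $1/L$. Lemma C.2(a) applies at all times after $t_0$.

(ii) We use the original time. Let
$$C=\frac1H\sum_j\mu_j^v(\mu_j^w)^*,\qquad e=\frac1{NH}\sum_j|\mu_j|^2 .$$
Then $e(0)\le N$, and the nuclear norm of $C$ is at most $Ne/2$. For independent $v_b$ and $w_c$,
$$\operatorname{Var}(v_b\bar w_c)=|\mu^v_b|^2\operatorname{Var}w_c+|\mu^w_c|^2\operatorname{Var}v_b+\operatorname{Var}v_b\operatorname{Var}w_c .$$
Hence $\dot\mu_j=-(\vartheta I+\Delta_j-\widehat M_t)\mu_j$, where $\Delta_j\succeq0$ is diagonal and $M_t=\kappa(U(u)/\gamma-k\circ C)$. Dropping the negative terms gives
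$$\dot e\le-2\vartheta e+\frac{2\kappa}\gamma\|U(u)\|\,e .$$
Since $\|U(z)\|\le2D$ for $z\in\mathbb D$, we also have $|\dot m|\le\|\dot\theta\|_1\lesssim\eta e$.

With probability tending to one, $|m^0|\le\rho$. While $|m|\le2\rho$, Lemma A.1(b) gives $\|U(u)\|/\gamma\lesssim\rho\log N=o(\vartheta)$. So $e(t)\le Ne^{-\vartheta t}$. The total movement of $m$ is then $O(\eta N/\vartheta)=o(\rho)$, and the condition $|m|\le2\rho$ never fails. Therefore
$$|\mathbb Ef|\le\gamma Ne\lesssim N^3e^{-\vartheta t}.$$
The loss bound follows from $\mathbb E|y-f|^2\ge|y-\mathbb Ef|^2$.

For $t\ge\vartheta^{-1}\log^2N$, all means are smaller than any power of $N$. If the variances are held at a positive constant, the central limit argument of Lemma C.2(a) gives $\mathrm{EU}=\log\ell-o(1)$. □
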